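# A Short Proof of the Regret Bound for Probabilistic Reward Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Zhang (2024) introduced the algorithm `UCBVI-PRM` for Markov decision processes with probabilistic reward machines and bounded its regret by $72\iota\sqrt{OAHT}+2500H^2O^2A^{3/2}\iota^2+4H\sqrt{T\iota}$. Here $O$ and $A$ count observations and actions, $H$ is the episode length, $T$ is the total number of steps, and $\iota$ is logarithmic. We give a short, self-contained proof for the same algorithm, with the same bonus and the same $\iota$. It has three steps, and its only concentration tool is Ville's inequality. It yields the smaller bound $52\iota\sqrt{OAHT}+2400H^2O^2A\iota^2$.

## 1 Introduction

The reward for an action often depends on what happened earlier. A courier robot, for instance, should be paid at the customer's door only if it has already collected the parcel. A reward machine stores such progress in a finite automaton (Toro Icarte et al., 2018), and a probabilistic reward machine (PRM) lets that automaton move at random (Dohmen et al., 2022). The main theorem of Lin and Zhang (2024) says that when the PRM is known, its size enters the regret only through a logarithm.

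Their proof takes fifteen lemmas and four concentration inequalities. It separates typical from atypical episodes, compares several sums of variances, and solves an implicit inequality for the regret. It then repeats this analysis for every state and step, because its proof of optimism needs those local regret bounds.

This paper replaces that argument with three steps.

1. **Concentrate a logarithm.** We apply Ville's inequality to the logarithm of a shifted optimal value. Since the logarithm is increasing, the resulting confidence bound passes directly to data-dependent values. Optimism follows in one line.
2. **Change measure once.** Within a Bellman step, we collect the bonus and the estimation errors into the empirical mean of one nonnegative function. We then replace that single empirical mean by a true mean.
3. **Sum.** What remains is the variance of an episode's total reward and two harmonic series. One free parameter balances them and produces both terms of the bound.

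## 2 Related Work

**Reward machines.** Bourel et al. (2023) bound the regret for deterministic machines under the average-reward criterion. Bourel et al. (2024) extend this to PRMs with unknown dynamics. For the episodic theorem studied here, the only earlier proof we know is that of Lin and Zhang (2024). The algorithm, and the idea of averaging out the next machine state, are theirs.

**Analyses of UCBVI.** Lin and Zhang adapt the proof of Azar et al. (2017), as do Drago et al. (2025), who improve its constants. We keep three ideas from Azar et al.: splitting the error at the optimal value, allowing a factor $1+c/H$ per step, and using the law of total variance.

Later analyses become simpler by changing the algorithm.

- Zhang et al. (2021) observed that a monotone update makes the correction term of the UCBVI bonus unnecessary. Their proof uses the empirical Bernstein and Freedman inequalities, a monotonicity lemma for a tuned bonus, and a recursion over higher moments. We also rely on monotonicity, but only that of the logarithm, and we need none of these four tools.
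- Lee and Oh (2025) use a bonus proportional to the inverse visit count. We borrow their use of a free parameter to separate variances from counts. Their estimates can fall below the optimal values, which requires a further argument, called quasi-optimism, that is not needed here.

Both papers obtain a better lower-order term for their own algorithms, and Zamir et al. (2026) remove the logarithm from the leading term of the expected regret with another bonus. None of these results covers `UCBVI-PRM`. Unrolling errors in expectation, and then comparing expected with realized visits, also appears in Dann et al. (2017) and Ménard et al. (2021).

**Logarithmic confidence bounds.** Our test functions are those in the dual formula of Honda and Takemura (2010) and in confidence sequences based on betting (Waudby-Smith and Ramdas, 2024). They are known to yield bounds of empirical Bernstein type (Orabona and Jun, 2024). Tiapkin et al. (2022) use the associated divergence to prove optimism for a Bayesian algorithm. Our contribution is to combine such a bound with a single change of measure, which reduces the regret analysis to one inequality per step (Lemma 3).

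## 3 Problem Formulation

**Labeled MDPs with PRMs.** Let $\mathcal O,\mathcal A,\mathcal Q$ be finite sets of observations, actions and machine states, of sizes $O,A,Q$. The agent sees the joint state $s=(q,o)$. When it plays $a$:

1. The next observation $z$ is drawn from $p(\cdot\mid o,a)$.
2. The next machine state $q'$ is drawn from $\tau(\cdot\mid q,L(o,a,z))$, where $L$ is a labeling function.
3. A reward with mean $\nu(q,L(o,a,z),q')\in[0,1]$ is paid.

Only $p$ is unknown. Neither the algorithm nor the regret depends on realized rewards, so we identify each reward with its mean. We write $P$ for the transition kernel on joint states.

**Regret.** There are $K$ episodes of $H$ steps, and $T=KH$. Let $V_h^\pi(s)$ be the expected reward of policy $\pi$ over steps $h,\dots,H$ from state $s$, with $V^\pi_{H+1}=0$. Let $V_h^*$ and $Q_h^*$ be the optimal value and action-value functions. Episode $k$ starts from an arbitrary state and follows a policy $\pi_k$, visiting states $s_{k,h}=(q_{k,h},o_{k,h})$ and playing actions $a_{k,h}$. The regret is

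$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).$$

## 4 Learning Algorithm and Results

We first restate the algorithm of Lin and Zhang. Fix $\rho\in(0,1)$ and put

$$\iota=\ln(6QOAT/\rho),\qquad B=100^2H^3O^2A\iota^2.$$

Let $N_k(o,a)$ count the visits to $(o,a)$ before episode $k$, and let $\hat p_k(\cdot\mid o,a)$ be the empirical law of the observations that followed them. Let $N'_{k,h}(z)$ count the episodes $i<k$ with $o_{i,h}=z$, and put

$$\beta_{k,h}(z)=\min\{B/N'_{k,h}(z),\,H^2\},\qquad B/0=\infty .$$

Given $k$, $h$, $s=(q,o)$ and $a$, we abbreviate $n=N_k(o,a)$, $p=p(\cdot\mid o,a)$, $\hat p=\hat p_k(\cdot\mid o,a)$ and $\beta=\beta_{k,h+1}$. For a function $f$ on $\mathcal O$, we write $pf$ and $\hat pf$ for its means, and $\hat\sigma(f)$ for its standard deviation under $\hat p$. The mean reward and the estimated continuation value, given the next observation $z$, are

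$$\phi(z)=\sum_{q'}\tau(q'\mid q,L(o,a,z))\,\nu(q,L(o,a,z),q'),\qquad W(z)=\sum_{q'}\tau(q'\mid q,L(o,a,z))\,V_{k,h+1}(q',z).$$

> **Algorithm 1: `UCBVI-PRM` (Lin and Zhang, 2024).** Set $Q_{0,h}=H$ and $V_{k,H+1}=0$. In each episode $k$:
>
> 1. For $h=H,\dots,1$ and every $(s,a)$, set $Q_{k,h}(s,a)=H$ if $n=0$. Otherwise set
> $$Q_{k,h}(s,a)=\min\{Q_{k-1,h}(s,a),\ H,\ \hat p(\phi+W)+b\},\tag{1}$$
> with the bonus
> $$b=\sqrt{\frac{8\iota}{n}}\,\hat\sigma(W)+\frac{14H\iota}{3n}+\sqrt{\frac{2\iota}{n}}+\sqrt{\frac{8\,\hat p\beta}{n}}.\tag{2}$$
> Then set $V_{k,h}(s)=\max_aQ_{k,h}(s,a)$.
> 2. Follow a greedy policy $\pi_k(s,h)\in\arg\max_aQ_{k,h}(s,a)$ and record the transitions.

**Theorem 1 (Regret bound).** *With probability at least $1-\rho$, `UCBVI-PRM` satisfies*

$$\mathrm{Regret}(K)\le52\,\iota\sqrt{OAHT}+2400\,H^2O^2A\,\iota^2 .$$

The proof is in Appendices B and C. For all values of the parameters, the right side is smaller than $72\iota\sqrt{OAHT}+2500H^2O^2A^{3/2}\iota^2+4H\sqrt{T\iota}$. Theorem 1 of Lin and Zhang (2024) therefore follows in full. Since the term $H\sqrt{T\iota}$ is gone, the rate $\widetilde O(\sqrt{HOAT})$ holds whenever $T\ge H^3O^3A$, without their condition $OA\ge H$.

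## 5 Conclusion

The regret bound for `UCBVI-PRM` follows from a logarithmic confidence bound, one change of measure per Bellman step, and a summation. The proof uses only that the bonus lies between $\sqrt{\iota/n}\,(2\hat\sigma(W)+1)+3H\iota/n$ and the value in (2). In particular, Theorem 1 remains true if the last term of (2) is deleted.

## Appendix A. Table of notation

As in Section 4, we suppress the dependence on $(k,h,s,a)$.

| Symbol | Meaning |
|---|---|
| $\alpha$ | $\iota/n$ |
| $\eta$ | $1/(3H)$ |
| $U$ | $\phi+W$, a function of the next observation |
| $U^*$, $U^\pi$ | $U$ with $V_{k,h+1}$ replaced by $V^*_{h+1}$, respectively $V^{\pi_k}_{h+1}$ |
| $\xi$ | $U^\pi-pU^\pi$ |
| $\Delta_{k,h}$ | $V_{k,h}-V_h^{\pi_k}$ |

The definitions give $0\le U\le2H$, $\ 0\le U^\pi\le U^*\le H$ and $Q_h^*(s,a)=pU^*$. Since $\hat\sigma$ is a seminorm and $0\le\phi\le1$, we have $|\hat\sigma(U)-\hat\sigma(W)|\le\frac12$. Also $\iota\ge\frac32+\ln T$.

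We assume $K>HO$ throughout. Otherwise $\mathrm{Regret}(K)\le KH\le H^2O$, and Theorem 1 is immediate.

## Appendix B. The high probability event

Fix $(o,a)$ and a deterministic function $y:\mathcal O\to(0,\infty)$. If the $t$-th transition of the run starts from $(o,a)$, let $Y_t$ be the value of $y$ at the next observation. Otherwise let $Y_t=1$. Apply Ville's inequality (Lemma 4), with $\mathcal F_{t-1}$ the history up to and including the $t$-th action. With probability at least $1-e^{-\iota}$,

$$\hat p\ln y\le\ln(py)+\alpha\qquad\text{in every episode with }n\ge1.\tag{3}$$

Let $\mathcal E$ be the event that (3) holds for all $(o,a)$ and all the deterministic functions

$$jH+U^*,\qquad jH+(2H-U^*),\qquad1+\eta\mathbf 1_{\{z\}},$$

where $j\in[K]$, $h\in[H]$, $q\in\mathcal Q$ and $z\in\mathcal O$. There are $2QOAT+O^2A\le3QOAT$ cases, so $\mathbb P(\mathcal E)\ge1-\rho/2$.

**Lemma 1.** *On $\mathcal E$, whenever $n\ge1$, the following hold for all $f:\mathcal O\to[0,2H]$.*

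*(i) If $f\le g$, where $g$ is $U^*$ or $2H-U^*$, then $\hat pf-pg\le2\sqrt\alpha\,\hat\sigma(f)+3H\alpha$.*

*(ii) $\hat pf\le(1+\eta)\,pf+8H^2O\alpha$.*

*Proof.* (i) For $j\in[K]$, put $y=jH+f$, $m=\hat py$ and $m^*=jH+pg$. Since $y\le jH+g$, inequality (3) for $jH+g$ gives $\hat p\ln y\le\ln m^*+\alpha$. Use $\ln x\ge1-1/x$ twice, together with the identity $1-\frac my=\frac{y-m}{m}-\frac{(y-m)^2}{my}$:

$$\alpha\ \ge\ \ln\frac m{m^*}+\hat p\ln\frac ym\ \ge\ \frac{m-m^*}{m}-\frac1m\,\hat p\,\frac{(y-m)^2}{y}.$$

As $jH\le y\le(j+2)H$, multiplying by $m$ gives

$$\hat pf-pg=m-m^*\le(j+2)H\alpha+\frac{\hat\sigma(f)^2}{jH}.$$

The claim follows with $j=1+\lfloor\hat\sigma(f)/(H\sqrt\alpha)\rfloor$. This $j$ lies in $[K]$, because $\hat\sigma(f)\le H$ and $1/\sqrt\alpha\le\sqrt{KH}<K$.

(ii) Since $\frac x{1+x}\le\ln(1+x)\le x$, inequality (3) for $1+\eta\mathbf 1_{\{z\}}$ gives $\frac\eta{1+\eta}\hat p(z)\le\eta p(z)+\alpha$. Hence $\hat p(z)\le(1+\eta)p(z)+4H\alpha$. Multiply by $f(z)$ and sum over $z$. ∎

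## Appendix C. Proof of the Regret Bound

**Lemma 2 (Optimism).** *On $\mathcal E$, we have $Q_{k,h}\ge Q_h^*$ for all $k$ and $h$.*

*Proof.* We use induction, forward in $k$ and backward in $h$. If $n=0$, then $Q_{k,h}(s,a)=H\ge Q_h^*(s,a)$. Otherwise the first two entries of the minimum in (1) are at least $Q^*_h(s,a)$, and it remains to check the third. From $V_{k,h+1}\ge V^*_{h+1}$ we get $U\ge U^*$. Lemma 1(i) with $f=2H-U$ and $g=2H-U^*$ then gives

$$Q_h^*(s,a)=pU^*\le\hat pU+2\sqrt\alpha\,\big(\hat\sigma(W)+\tfrac12\big)+3H\alpha\le\hat pU+b.\qquad∎$$

**Lemma 3 (One step).** *Let $0<\lambda\le1/(4H^2O)$ and $G=\xi^2+1+\beta/(5\iota)$. On $\mathcal E$, for all $k,h,s$ and $a=\pi_k(s,h)$,*

$$\Delta_{k,h}(s)\le(1+\eta)^2\left[(P\Delta_{k,h+1})(s,a)+\lambda\,pG+\frac{30\iota}{\lambda(n+H)}\right].$$

*Proof.* By Lemma 2, every $\Delta_{k,h}$ takes values in $[0,H]$. If $n\le29H$, the last term in the bracket alone exceeds $H$. So let $n>29H$.

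Put $D=U-U^\pi$. Then $0\le D\le H$, $\ pD=(P\Delta_{k,h+1})(s,a)$ and $U^\pi\le U^*\le U$. By (1),

$$\Delta_{k,h}(s)\le\hat pU+b-pU^\pi=p(U^*-U^\pi)+\hat p(U-U^*)+\varepsilon,\qquad\varepsilon:=b+\hat pU^*-pU^*.\tag{4}$$

Each of $U$ and $U^*$ is the sum of a constant, $\xi$, and a function between $0$ and $D$. Thus $\hat\sigma(U)$ and $\hat\sigma(U^*)$ are both at most $\sqrt{\hat p(\xi^2)}+\sqrt{\hat p(D^2)}$. By (2) and Lemma 1(i) with $f=g=U^*$,

$$\begin{aligned}
\varepsilon-8H\alpha&\le\sqrt\alpha\left[\sqrt8\,\hat\sigma(U)+2\hat\sigma(U^*)+\sqrt8+\sqrt{8\hat p\beta/\iota}\right]\\
&\le\sqrt\alpha\left[5\sqrt{\hat p(D^2)}+5\sqrt{\hat p(\xi^2)}+\sqrt8+\sqrt{40}\sqrt{\hat p\beta/(5\iota)}\right]\\
&\le10\sqrt{\alpha\,\hat p(D^2+G)}\ \le\ \lambda\,\hat p(D^2+G)+25\alpha/\lambda .
\end{aligned}$$

The last line uses Cauchy–Schwarz, with $25+25+8+40\le100$, and then the AM–GM inequality.

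The empirical means in (4) now combine into $\hat pF$, where $F=U-U^*+\lambda(D^2+G)$. Since $0\le F\le H+4\lambda H^2\le2H$, Lemma 1(ii) applies to $F$. Using $8H+8H^2O\le4/\lambda$, we get

$$\begin{aligned}
\Delta_{k,h}(s)&\le p(U^*-U^\pi)+(1+\eta)\,pF+29\alpha/\lambda\\
&\le(1+\eta)\,p\big(D+\lambda D^2+\lambda G\big)+29\alpha/\lambda .
\end{aligned}$$

Finally, $\lambda D^2\le\eta D$ and $29/n\le30/(n+H)$. ∎

### C.1 Proof of Theorem 1

Fix a deterministic $\lambda\in(0,1/(4H^2O)]$. Let $\mathbb E_k$ denote expectation given the first $k-1$ episodes, $s_{k,1}$ and $\pi_k$. Define

$$Z_k=\sum_{h=1}^H\left[\frac{\lambda\,\beta_{k,h}(o_{k,h})}{5\iota}+\frac{30\iota}{\lambda\,(N_k(o_{k,h},a_{k,h})+H)}\right].$$

**One episode.** Let $\xi_h$ be the function $\xi$ for $(k,h,s_{k,h},a_{k,h})$, evaluated at $o_{k,h+1}$. Reveal episode $k$ in the order $o_{k,2},q_{k,2},o_{k,3},q_{k,3},\dots$. The conditional mean of its total reward is a martingale with values in $[0,H]$, and it moves by exactly $\xi_h$ when $o_{k,h+1}$ is revealed. Martingale increments are orthogonal, so $\mathbb E_k\sum_h\xi_h^2\le H^2/4$.

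Lemma 3 holds at every state and involves only functions fixed before episode $k$. We may therefore iterate it under the kernel $P$ and the policy $\pi_k$. Since $(1+\eta)^{2H}\le e^{2/3}<2$ and $\beta_{k,H+1}\le H^2$, on $\mathcal E$ we obtain

$$\Delta_{k,1}(s_{k,1})\le2\lambda\left(\frac{H^2}4+H+\frac{H^2}{5\iota}\right)+2\,\mathbb E_kZ_k\le3\lambda H^2+2\,\mathbb E_kZ_k.\tag{5}$$

**Counting visits.** If the $i$-th visit to $(o,a)$ occurs in episode $k$, then $N_k(o,a)+H\ge i$. The terms $1/(N_k(o,a)+H)$ therefore sum to at most $1+\ln T\le\iota$ over all visits to $(o,a)$. Likewise, for fixed $(h,z)$, the terms $\beta_{k,h}(z)$ sum to at most $H^2+B(1+\ln K)\le B\iota$ over the episodes with $o_{k,h}=z$. So on every run,

$$\sum_kZ_k\le2000\,\lambda H^4O^3A\iota^2+30\,OA\iota^2/\lambda.\tag{6}$$

**Passing to conditional means.** We have $0\le Z_k\le\lambda H^3+30\iota/\lambda\le C$, where $C=31\iota/\lambda$. Put $Y_k=2^{-Z_k/C}$. Since $2^{-x}\le1-x/2$ on $[0,1]$, we have $\ln\mathbb E_kY_k\le-\mathbb E_kZ_k/(2C)$. By Lemma 4, except with probability $e^{-\iota}\le\rho/2$,

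$$\sum_k\mathbb E_kZ_k\le2\ln2\sum_kZ_k+2C\iota\le\frac32\sum_kZ_k+\frac{62\iota^2}\lambda.\tag{7}$$

**Choosing $\lambda$.** With probability at least $1-\rho$, both $\mathcal E$ and (7) hold. Lemma 2 and (5)–(7) then give

$$\mathrm{Regret}(K)\le\sum_k\Delta_{k,1}(s_{k,1})\le3\lambda HT+6000\,\lambda H^4O^3A\iota^2+\frac{214\,OA\iota^2}{\lambda}.$$

Take

$$\frac1\lambda=4H^2O+\frac1{10\iota}\sqrt{\frac{HT}{OA}} .$$

The bound is then at most $(30+21.4)\,\iota\sqrt{OAHT}+(1500+856)\,H^2O^2A\iota^2$, which proves the theorem. ∎

## Appendix D. Technical Lemma

**Lemma 4 (Ville, 1939).** *Let $Y_1,\dots,Y_N$ be bounded positive random variables adapted to a filtration $(\mathcal F_t)$. With probability at least $1-e^{-\iota}$, for all $m\le N$,*

$$\sum_{t\le m}\ln Y_t\le\sum_{t\le m}\ln\mathbb E[Y_t\mid\mathcal F_{t-1}]+\iota .$$

*Proof.* The products $\prod_{t\le m}Y_t/\mathbb E[Y_t\mid\mathcal F_{t-1}]$ form a positive martingale with mean $1$. Stop it when it first exceeds $e^\iota$, or at time $N$ if it never does, and apply Markov's inequality. ∎
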